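# On the independence and complexity of regularity conditions for concave homogeneous complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Local convergence of semismooth Newton methods for complementarity problems rests on *BD*- or *CD*-regularity of a residual mapping, and hence depends on the choice of a complementarity function. We determine all logical relations between finitely many such conditions, for concave positively homogeneous complementarity functions that are differentiable at strictly complementary pairs. Given finitely many pairwise nonproportional functions of this class, one can prescribe for each of them whether the residual is *CD*-regular, only *BD*-regular, or neither. A single linear complementarity problem then realizes the prescription. Any two disjoint compact families of normalized symmetric functions of the class are separated by one problem, and by an open set of problems if the functions are differentiable away from the origin. For homogeneous linear problems with rational data, we also prove that *CD*-regularity of the natural residual, and both *BD*- and *CD*-regularity of the Fischer–Burmeister residual, are complete for the universal theory of the reals, whereas strong regularity is in coNP. All these results come from one construction, which converts polynomial inequalities in the slopes of a complementarity function into regularity conditions.

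**Keywords** Nonlinear complementarity problem · Complementarity function · Natural residual · Fischer–Burmeister function · *BD*-regularity · *CD*-regularity · Strong regularity · Existential theory of the reals

## 1 Introduction

Let $\Phi:\mathbb R^s\to\mathbb R^s$ be continuously differentiable. This paper is concerned with the nonlinear complementarity problem (NCP)

$$z\ge0,\qquad \Phi(z)\ge0,\qquad \langle z,\Phi(z)\rangle=0. \tag{1.1}$$

A function $\psi:\mathbb R^2\to\mathbb R$ is a complementarity function if its zeros are exactly the pairs $(a,b)$ with $a\ge0$, $b\ge0$, $ab=0$. Each such function turns (1.1) into the equation $\Psi_\psi(z)=0$, where

$$(\Psi_\psi)_i(z)=\psi(z_i,\Phi_i(z)),\qquad i=1,\dots,s.$$

The usual choices are the natural residual $\min\{a,b\}$ and the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$, whose residual mappings are denoted by $\Psi_{NR}$ and $\Psi_{FB}$. Many others have been proposed. Among them are the functions $a+b-\|(a,b)\|_p$, $1<p<\infty$ (see [3]), and the Kanzow–Kleinmichel functions [12]

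$$\psi_\lambda(a,b)=a+b-\sqrt{(a-b)^2+\lambda ab},\qquad 0\le\lambda<4. \tag{1.2}$$

Here $\psi_0$ is twice the natural residual, and $\psi_2$ is the Fischer–Burmeister function. All these functions, as well as their rescalings $\psi(a,cb)$ with $c>0$, are concave, positively homogeneous, and differentiable at $(1,0)$ and $(0,1)$. We call complementarity functions with these three properties *admissible*.

The $B$-differential $\partial_B\Psi(\bar z)$ of a locally Lipschitzian mapping $\Psi$ consists of the limits of $\Psi'(z^n)$ along sequences of differentiability points $z^n\to\bar z$. Its convex hull is Clarke's generalized Jacobian $\partial\Psi(\bar z)$ [4]. The standard local convergence theorems for semismooth Newton methods require all matrices in one of these sets to be nonsingular at the solution [10, 14, 15]. These requirements are known as *BD*- and *CD*-regularity, respectively.

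Izmailov and Kurennoy [11] completed the comparison of ten regularity conditions associated with (1.1), $\Psi_{NR}$ and $\Psi_{FB}$. They proved that nonsingularity of the usual row-by-row outer estimate of either generalized Jacobian is equivalent to Robinson's strong regularity. The exact conditions are weaker, and their Example 3.5, together with an example from [6], shows that those for $\Psi_{NR}$ and for $\Psi_{FB}$ are incomparable.

This leaves two questions. First, does some other function lead to a weaker assumption, or are the assumptions at least ordered along parts of a family such as (1.2)? Second, do the exact conditions admit a criterion like the $P$-matrix criterion for strong regularity?

The paper is arranged as follows. Section 2 contains the definitions and three lemmas on admissible functions. In Sect. 3 we recall the known relations, give the main construction (Theorem 3.1), and answer the first question in the negative for admissible functions.

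- For finitely many pairwise nonproportional admissible functions, the only logical relation is that *CD*-regularity for a function implies *BD*-regularity for the same function (Theorem 3.2).
- Disjoint compact families of normalized admissible functions can be separated by one problem. This needs a uniformity condition, which holds in particular for symmetric functions and cannot be dropped (Theorem 3.3).
- After a quadratic term is added, the failure of *BD*-regularity in these examples produces an actual failure of the Newton step (Proposition 3.2).

Section 4 treats the second question. For homogeneous linear problems with rational data, seven of the ten conditions in [11] are in coNP. We prove that the other three are complete for the universal theory of the reals, $\forall\mathbb R$. Unless $\mathrm{NP}=\exists\mathbb R$, their failure therefore has no short certificate, such as an index set with a nonpositive minor.

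The closest earlier results on the first question are the examples for the two classical functions in [6–8, 11]. The $B$-differential of the natural residual of an affine problem is studied through hyperplane arrangements in [9]. As for complexity, recognizing $P$-matrices is coNP-complete [5], and so is recognizing nonsingular interval matrices [13]. Singularity of a matrix with repeated real variables is $\exists\mathbb R$-complete [2]. Our representation of monomials by chains of linear equations is the familiar device behind such results (cf. [2, 21]). The difficulty here is that an NCP has no repeated variables: each row has its own slope. We use auxiliary complementarity pairs to tie the slopes together exactly, in a way that survives convexification. The resulting matrices need not be symmetric, and we make no claim about problems arising from optimization.

## 2 Regularity conditions and admissible functions

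**Definition 2.1** A locally Lipschitzian mapping $\Psi$ is *BD-regular* (*CD-regular*) at $\bar z$ if every matrix in $\partial_B\Psi(\bar z)$ (in $\partial\Psi(\bar z)$) is nonsingular. For $M\in\mathbb R^{s\times s}$, we call the pair $(M,\psi)$ *BD*-regular (*CD*-regular) if $\Psi_\psi$ has this property at the solution $\bar z=0$ of (1.1) with $\Phi(z)=Mz$.

This solution is strongly regular exactly when $M$ is a $P$-matrix [16]. It is $b$-regular exactly when all principal minors of $M$ are nonzero, and semistable exactly when it is the only solution; see [10, 11].

An admissible $\psi$ is superadditive. Hence it is positive on the open positive quadrant and negative at $(-1,-1)$. By connectedness, it is negative everywhere outside the closed quadrant. Positive factors do not affect regularity, so *from now on admissible functions are normalized by $\psi(1,1)=1$*. We give them the topology of uniform convergence on the unit circle.

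We call $\psi$ *smooth* if it is differentiable away from the origin, and *symmetric* if $\psi(a,b)=\psi(b,a)$. A *weighted natural residual* is a positive multiple of $\min\{a,cb\}$, $c>0$.

The set $\partial\psi(p)$ is the superdifferential of $\psi$ at $p$. Each $g=(\alpha,\beta)\in\partial\psi(p)$ satisfies $\langle g,\cdot\rangle\ge\psi$, and

$$\langle g,p\rangle=\psi(p),\qquad \alpha\ge0,\qquad\beta\ge0,\qquad 1\le\alpha+\beta\le-\psi(-1,-1). \tag{2.1}$$

In particular, $\psi'(1,0)=(0,\beta_0)$ and $\psi'(0,1)=(\alpha_0,0)$ with $\alpha_0,\beta_0\ge1$. For nonzero $g=(\alpha,\beta)\ge0$, define the *slope*

$$t(g)=\frac{\alpha}{\alpha+\beta}\in[0,1].$$

The slope of a convex combination of such vectors is a convex combination of their slopes. We will often use that $\psi$ is differentiable almost everywhere, and that $\partial\psi(p)$ is outer semicontinuous jointly in $(\psi,p)$ [17, Theorems 24.5 and 25.5].

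For $g=(g_1,\dots,g_s)$ with $g_i=(\alpha_i,\beta_i)$, set

$$J(g)=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)M.$$

Let $\Phi(z)=Mz$, and let $Z$ be any dense set of differentiability points of $\Psi_\psi$. Let $\Gamma$ consist of all $g$ such that, for some $z\in Z$, we have $g_i\in\partial\psi(z_i,(Mz)_i)$ for all $i$. For such $z$ and $g$ we have $\Psi_\psi'(z)=J(g)$. The components of $\Psi_\psi$ are concave and positively homogeneous, so $\Psi_\psi'$ is continuous on its domain and constant along rays. Therefore

$$\partial_B\Psi_\psi(0)=J(\operatorname{cl}\Gamma),\qquad \partial\Psi_\psi(0)=J(\operatorname{conv}\operatorname{cl}\Gamma). \tag{2.2}$$

The next notion allows the gradient of $\psi$ to register the sign of a linear function.

**Definition 2.2** A *probe* consists of a vector $e\in\{(1,0),(0,1)\}$ and a linear function

$$h(q)=\langle e,q\rangle-\sigma\langle e',q\rangle,$$

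where $\sigma>0$ and $e'$ is the other coordinate vector. The *standard probe* has $e=(1,0)$ and $h(a,b)=a-b$. A compact set $\mathcal A$ of admissible functions is *uniform* if there are finitely many probes and $\kappa\in(0,1]$ such that, for each $\psi\in\mathcal A$, one of these probes satisfies

$$h(q)<0,\quad g\in\partial\psi(q)\quad\Longrightarrow\quad\langle g,e\rangle\ge\kappa. \tag{2.3}$$

**Lemma 2.1** *A compact set $\mathcal A$ of admissible functions is uniform in each of the following cases.*

(a) *All its members are symmetric. In this case the standard probe works, with $\kappa=1/2$.*

(b) *It contains no weighted natural residual.*

(c) *It is finite.*

*Proof* (a) Let $a<b$ and $(\alpha,\beta)\in\partial\psi(a,b)$. Then $\alpha b+\beta a\ge\psi(b,a)=\alpha a+\beta b$. Thus $\alpha\ge\beta$, and (2.1) gives $\alpha\ge1/2$.

(b) Fix $\psi\in\mathcal A$. Since $\psi(a,b)\le\min\{\alpha_0a,\beta_0b\}$, the sets

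$$E=\{(a,b)\mid\psi(a,b)=\beta_0b\},\qquad E'=\{(a,b)\mid\psi(a,b)=\alpha_0a\}$$

are closed convex cones, and their interiors are disjoint. The cone $E$ contains $(1,0)$, but neither $(-1,0)$ nor $(0,1)$. Hence it is pointed or a half-plane, and the same holds for $E'$. If both were half-planes, $\psi$ would be a weighted natural residual.

Interchanging the coordinates if necessary, suppose that $E$ is pointed. Since $(0,1)\notin E$, the cone generated by $E$ and $(0,-1)$ is also pointed. Some linear function $h$ is positive on its nonzero elements. After scaling, this gives a probe with $e=(1,0)$, and we may take $\sigma$ rational.

A supergradient of $\psi$ with zero first component belongs to $\partial\psi(1,0)$. It therefore equals $(0,\beta_0)$, and can occur only at points of $E$. Consequently, $\langle g,e\rangle>0$ whenever $g\in\partial\psi(q)$, $\|q\|=1$ and $h(q)\le0$. By outer semicontinuity, (2.3) holds with a common $\kappa$ on a neighborhood of $\psi$. Finitely many such neighborhoods cover $\mathcal A$.

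(c) Apply (b) to the members that are not weighted natural residuals. For $\min\{a,cb\}$, use $e=(1,0)$ and $\sigma=c$. □

A *sector* is a set $S=\{\mu r+\nu r'\mid\mu,\nu>0\}$ with linearly independent $r,r'\in\mathbb R^2$. We call it *one-signed* for $\mathcal A$ if the numbers

$$\langle g,p\rangle,\qquad g\in\partial\psi(p'),\quad p,p'\in S,\quad\psi\in\mathcal A,$$

are all nonnegative or all nonpositive.

By (2.1), the positive quadrant and its subsectors are one-signed. If $\mathcal A$ is compact, so is every sufficiently thin sector around a point outside the closed quadrant. Indeed, $\langle g,p\rangle=\psi(p')+\langle g,p-p'\rangle$ is negative for $p,p'$ near that point, uniformly in $\psi\in\mathcal A$.

The following lemma orders slopes by linear inequalities, in a way that is preserved under averaging.

**Lemma 2.2** *Let $S$ be one-signed for $\mathcal A$. There are cones $C^+,C^-\subset S\times S$, each given by four strict homogeneous linear inequalities, with the following properties.*

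(a) *For each $\xi\in S$ there are points $p$ arbitrarily close to $\xi$ with $(\xi,p)\in C^\pm$.*

(b) *Let $\psi\in\mathcal A$, and let $(\gamma,g)$ be a convex combination of pairs $(\psi'(\xi),\psi'(p))$ with $(\xi,p)\in C^\pm$. Then $\pm(t(g)-t(\gamma))\ge0$.*

*Proof* Write $\xi=\mu r+\nu r'$ and $p=\tilde\mu r+\tilde\nu r'$, and consider the cone

$$\mu<\tilde\mu<2\mu,\qquad \nu/2<\tilde\nu<\nu. \tag{2.4}$$

It lies in $S\times S$ and satisfies (a). By (2.1), the vector $v=\psi'(p)-\psi'(\xi)$ satisfies $\langle v,p\rangle\le0\le\langle v,\xi\rangle$. The vectors $\nu p-\tilde\nu\xi$ and $\tilde\mu\xi-\mu p$ are positive multiples of $r$ and $r'$, respectively. Hence $\langle v,r\rangle\le0\le\langle v,r'\rangle$.

These two inequalities are linear in $v$, so they also hold for $g-\gamma$. Now

$$\det(\gamma,g)\det(r,r')=\langle\gamma,r\rangle\langle g-\gamma,r'\rangle-\langle\gamma,r'\rangle\langle g-\gamma,r\rangle.$$

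The right-hand side has the weak sign associated with $S$. Moreover, $t(\gamma)-t(g)$ is a positive multiple of $\det(\gamma,g)$. Thus (2.4) serves as one of the cones $C^\pm$. Interchanging $r$ and $r'$ reverses the sign of $\det(r,r')$ and gives the other. □

**Lemma 2.3** *Let $\psi\ne\chi$ be admissible. There are a point $r$ with $\psi(r)\ne0$ and disjoint closed intervals $I,I'$ such that*

$$t(\partial\tilde\psi(p))\subset I,\qquad t(\partial\tilde\chi(p))\subset I'$$

*for all $p$ near $r$ and all admissible $\tilde\psi$ near $\psi$ and $\tilde\chi$ near $\chi$.*

*Proof* By outer semicontinuity, it suffices to find a common differentiability point, off the zero set, at which the slopes differ. Suppose there is none. Then $\psi'$ and $\chi'$ are parallel almost everywhere, and (2.1) gives $\chi\psi'=\psi\chi'$ almost everywhere.

The locally Lipschitzian function $\psi/\chi$ is thus constant on each of the two components of the complement of the zero set. On the positive quadrant the constant is 1, by normalization. Both functions have nonzero derivatives at $(1,0)$, so the other constant is also 1. This contradicts $\psi\ne\chi$. □

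## 3 Relations between regularity conditions

### 3.1 Known relations

If $M$ is a $P$-matrix, then $J(g)$ is nonsingular whenever all $g_i$ are nonnegative and nonzero [12, Proposition 2.7]. Hence, for every admissible $\psi$,

$$\text{strong regularity}\ \Longrightarrow\ CD\text{-regularity}\ \Longrightarrow\ BD\text{-regularity}. \tag{3.1}$$

For $\Psi_{NR}$ and $\Psi_{FB}$, neither implication can be reversed, and *CD*-regularity of one mapping does not imply *BD*-regularity of the other [11, Sect. 3]. For Karush–Kuhn–Tucker systems, in contrast, *CD*-regularity of either mapping is equivalent to strong regularity [11, Sect. 4].

We record one consequence of [11], which explains the special role of weighted natural residuals.

**Proposition 3.1** *If $(M,\min\{a,cb\})$ is CD-regular and $1/c$ is not an eigenvalue of $M$, then $M$ is a $P$-matrix.*

*Proof* The vector $z-cMz$ takes every strict sign pattern. The generalized Jacobian therefore consists of all matrices

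$$\operatorname{diag}(\alpha)+(I-\operatorname{diag}(\alpha))cM,\qquad\alpha\in[0,1]^s.$$

By [11, Propositions 3.1 and 3.2], their nonsingularity implies that $cM$ is a $P$-matrix. □

Accordingly, the matrices in Examples 3.2 and 3.5 of [11] both have the eigenvalue 1. It also follows that $(M,\psi)$ is *CD*-regular for *all* admissible $\psi$ exactly when $M$ is a $P$-matrix.

### 3.2 Polynomial inequalities as regularity conditions

Let $\mathcal A$ be uniform. A *test* for $\mathcal A$ consists of

- sectors $S_1,\dots,S_k$ that are one-signed for $\mathcal A$;
- a nonempty cone $X\subset\mathbb R^d$ given by finitely many strict homogeneous linear inequalities;
- linear mappings $\xi_i:\mathbb R^d\to\mathbb R^2$ with $\xi_i(X)\subset S_i$;
- a real polynomial $f$ in $k$ variables.

For an admissible $\psi$, set

$$G_\psi=\operatorname{cl}\{(\psi'(\xi_1(x)),\dots,\psi'(\xi_k(x)))\mid x\in X,\ \text{these derivatives exist}\},$$

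and let $F(\gamma)=f(t(\gamma_1),\dots,t(\gamma_k))$. Each $\xi_i(X)$ is an open set or a single ray. Hence, if $G_\psi\ne\emptyset$, the derivatives exist for almost all $x\in X$.

The simplest case is a *pointwise test* at $r_1,\dots,r_k$, where $X=(0,+\infty)$ and $\xi_i(x)=xr_i$. Then $G_\psi$ has at most one element.

**Theorem 3.1** *For every uniform set $\mathcal A$ and every test for it, there is a square matrix $M$ such that the following holds for all admissible $\psi$ with $G_\psi\ne\emptyset$.*

(a) *If $F\le0$ somewhere on $\operatorname{conv}G_\psi$, then $(M,\psi)$ is not CD-regular. If $F$ has a zero in $G_\psi$, or if $\psi$ is smooth and $F\le0$ somewhere on $G_\psi$, then $(M,\psi)$ is not BD-regular.*

(b) *If $\psi\in\mathcal A$ and $F>0$ on $G_\psi$ (on $\operatorname{conv}G_\psi$), then $(M,\psi)$ is BD-regular (CD-regular).*

*In particular, for $\psi\in\mathcal A$ with $G_\psi\neq\emptyset$, CD-regularity is equivalent to positivity of $F$ on $\operatorname{conv}G_\psi$.*

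*Proof* We describe the graph $w=Mz$ by linear equations in the pairs $(z_i,w_i)$. There are three kinds of pairs. Factor pairs evaluate $f$, probe pairs provide an exact penalty for leaving a prescribed cone, and parameter pairs let the others move freely.

*Step 1. The equations.* Write

$$f(t)=c_0+\sum_m c_m\prod_{l=1}^{n_m}t_{i(m,l)},\qquad c_m\ne0,\quad n_m\ge1.$$

For each $(m,l)$, introduce a *factor pair* $p_{ml}=(a_{ml},b_{ml})$. Let $C_i^\pm$ be the cones of Lemma 2.2 for $S_i$, and set

$$Y=\{(x,p)\mid x\in X,\ (\xi_{i(m,l)}(x),p_{ml})\in C_{i(m,l)}^{\operatorname{sign}c_m}\ \text{for all }(m,l)\}.$$

This nonempty cone is given by finitely many strict inequalities $\ell(x,p)>0$, with $\ell$ linear.

Introduce a *probe pair* $q_j$, $j\ge1$, for each combination of

- one of these linear functions, denoted by $\ell_j$;
- one of the probes for $\mathcal A$, with data $e_j,e_j',\sigma_j,h_j$;
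- a sign $\eta_j=\pm1$.

Introduce one more probe pair $q_0$, with the standard probe, $\ell_0=0$ and $\eta_0=1$. We abbreviate $u=h_0(q_0)$.

Finally, the *parameters* are the components of $x$ and additional scalars $y_0$ and $y_{ml}$. Each parameter is the first entry $z_i$ of its own pair, on which we impose $w_i=z_i$. The remaining equations are

$$h_j(q_j)=\delta\ell_j(x,p)+\eta_ju,\qquad j\ge1, \tag{3.2}$$

$$a_{m1}-b_{m1}=u+y_{m1},\qquad a_{ml}-b_{ml}=-b_{m,l-1}+y_{ml},\quad l\ge2, \tag{3.3}$$

$$-\sum_{j\ge0}\eta_j\langle e_j',q_j\rangle+\varepsilon\Big(c_0u-\sum_mc_mb_{mn_m}\Big)=y_0. \tag{3.4}$$

There are as many equations as pairs. We write them as $Uz+Vw=0$ with square matrices $U$ and $V$.

To fix the constants, choose $\delta>0$ such that $\delta|\ell_j(0,p)|\le1/2$ for all $j$ whenever $\|p\|_\infty\le1$. Choose $K\ge1$ with $-\psi(-1,-1)\le K$ on $\mathcal A$, and set

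$$\Lambda=1+|c_0|+\sum_mn_m|c_m|,\qquad \kappa_1=\frac{\kappa}{K\max_j\sigma_j}\le1,\qquad\varepsilon=\frac{\kappa_1}{4K\Lambda}.$$

*Step 2. Reduction to a scalar.* Assign a nonzero vector $g_i\ge0$ to every pair. We write $g_{ml}$ for the vector assigned to $p_{ml}$, and $g_j$ for the one assigned to $q_j$. Consider the square system

$$Uz+Vw=0,\qquad\langle g_i,(z_i,w_i)\rangle=0,\quad i=1,\dots,s. \tag{3.5}$$

It forces all parameters to vanish. For the factor pairs it gives $b_{ml}=-t(g_{ml})(a_{ml}-b_{ml})$. By (3.3), therefore, $p=u\hat p(g)$, where $\hat p$ is continuous and $\|\hat p(g)\|_\infty\le1$. Moreover,

$$-b_{mn_m}=u\prod_lt(g_{ml}).$$

For the probe pairs, (3.5) gives

$$-\langle e_j',q_j\rangle=\tau_jh_j(q_j),\qquad \tau_j=\frac{\langle g_j,e_j\rangle}{\langle g_j,e_j'\rangle+\sigma_j\langle g_j,e_j\rangle}\ge0.$$

Thus the equations other than (3.4) have exactly one solution for each value of $u$. On this solution, (3.4) reads $D(g)u=0$, where

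$$D(g)=\sum_{j\ge0}\tau_j\big(1+\eta_j\delta\ell_j(0,\hat p(g))\big)+\varepsilon\tilde f(g),\qquad \tilde f(g)=c_0+\sum_mc_m\prod_lt(g_{ml}).$$

The function $D$ is continuous and does not involve the vectors assigned to the parameter pairs. By the choice of the constants,

$$D(g)\ge\frac12\sum_j\tau_j+\varepsilon\tilde f(g),\qquad\varepsilon|\tilde f(g)|\le\frac{\kappa_1}4, \tag{3.6}$$

and $D(g)=\varepsilon\tilde f(g)$ if all $\tau_j$ vanish.

If every $g_i$ equals $(1,0)$, then $\tau_0=1$, and hence $D(g)>0$. In this case (3.5) reads $z=0$, $Vw=0$. So $V$ is nonsingular, and we define

$$M=-V^{-1}U.$$

The determinant of (3.5) is $\pm\det V\det J(g)$. Replacing (3.4) by $u=0$ gives a system that is nonsingular for all $g$. By Cramer's rule, $D(g)$ is the ratio of the determinants of the two systems. Therefore

$$\det J(g)=\rho(g)D(g), \tag{3.7}$$

where $\rho$ is continuous and nowhere zero. Its domain is connected, so $\rho$ has constant sign.

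*Step 3. The attainable gradients.* On the graph of $M$, the quantities $x$, $p$, $u$ and $\langle e_j',q_j\rangle$, $j\ge0$, are free linear coordinates. Indeed, (3.2) then determines the probe pairs, and (3.3), (3.4) determine the parameters $y$. In particular, each factor pair and each probe pair is a surjective linear function of $z$.

Let $Z$ be the set of those $z$ for which all parameters and all $\ell_j(x,p)$, $j\ge1$, are nonzero, and $\psi$ is differentiable at all factor and probe pairs. If $G_\psi\ne\emptyset$ and $x\in X$, we also require differentiability at all $\xi_i(x)$. This set has full measure, and $\Psi_\psi$ is differentiable on it. Let $\Gamma$ be the corresponding set in (2.2).

By (3.7), *BD*-regularity means that $D$ has no zero in $\operatorname{cl}\Gamma$. Likewise, *CD*-regularity means that $D$ has no zero in $\operatorname{conv}\operatorname{cl}\Gamma$.

*Step 4. Proof of* (a). Take $x\in X$ such that the gradients $\gamma_i=\psi'(\xi_i(x))$ exist. By Lemma 2.2(a), there are differentiability points $p_{ml}$, arbitrarily close to $\xi_{i(m,l)}(x)$, with $(x,p)\in Y$. Choose $0<u<\delta\min_{j\ge1}\ell_j(x,p)$, and set

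$$q_j=(\delta\ell_j(x,p)+\eta_ju)e_j,\qquad j\ge0. \tag{3.8}$$

Each $q_j$ is a positive multiple of $e_j$. Hence $\psi$ is differentiable there, and $\langle\psi'(q_j),e_j\rangle=0$. Approximating this point by points of $Z$, and letting $p_{ml}\to\xi_{i(m,l)}(x)$, we obtain $g\in\operatorname{cl}\Gamma$ with

$$g_{ml}=\gamma_{i(m,l)}\ \text{ for all }(m,l),\qquad\langle g_j,e_j\rangle=0\ \text{ for all }j. \tag{3.9}$$

By compactness, such a $g\in\operatorname{cl}\Gamma$ exists for every $\gamma\in G_\psi$. Since (3.9) is linear, such a $g\in\operatorname{conv}\operatorname{cl}\Gamma$ exists for every $\gamma\in\operatorname{conv}G_\psi$. In both cases $D(g)=\varepsilon F(\gamma)$. This proves the assertion about zeros of $F$ in $G_\psi$.

On the other hand, letting $q_0$ tend to $(0,1)$ gives an element of $\operatorname{cl}\Gamma$ with $\tau_0=1$, and hence with $D>0$. The assertion on *CD*-regularity follows from the intermediate value theorem.

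Now let $\psi$ be smooth. The set of $z$ at which all factor and probe pairs are nonzero is connected, being the complement of finitely many subspaces of codimension two. On this set, $D$ is a continuous function of $z$. The closure of its range is $D(\operatorname{cl}\Gamma)$, which is therefore an interval. This proves the remaining assertion.

*Step 5. Proof of* (b). Call $z\in Z$ *good* if $(x,p)\in Y$, and *bad* otherwise. At a bad point, one of the functions $\ell$ is negative. Consider the two probe pairs associated with this $\ell$ and with a probe satisfying (2.3) for $\psi$. By (3.2), one of them has $h_j(q_j)<0$. Hence $\sum_j\langle g_j,e_j\rangle\ge\kappa$ at every bad point.

Let $g$ be a convex combination of elements of $\Gamma$, and let $\omega$ be the total weight of the bad points. Then $\sum_j\langle g_j,e_j\rangle\ge\kappa\omega$, and so

$$\sum_j\tau_j\ge\kappa_1\omega. \tag{3.10}$$

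If $\omega=1$, then $D(g)\ge\kappa_1/4$ by (3.6).

If $\omega<1$, write $g=(1-\omega)g^{\rm good}+\omega g^{\rm bad}$. Average the vectors $(\psi'(\xi_i(x)))_{i=1}^k$ over the good points, with the weights defining $g^{\rm good}$, and denote the result by $\gamma\in\operatorname{conv}G_\psi$. By Lemma 2.2(b), the slope $t(g^{\rm good}_{ml})$ is at least $t(\gamma_{i(m,l)})$ if $c_m>0$, and at most this number if $c_m<0$. Slopes are nonnegative, so

$$\tilde f(g^{\rm good})\ge F(\gamma).$$

By (2.1), $t(g_{ml})$ is a convex combination of $t(g_{ml}^{\rm good})$ and $t(g_{ml}^{\rm bad})$, in which the latter has weight at most $K\omega$. Consequently, $\tilde f(g)\ge F(\gamma)-K\Lambda\omega$. Together with (3.6) and (3.10), this gives

$$D(g)\ge\Big(\frac{\kappa_1}2-\varepsilon K\Lambda\Big)\omega+\varepsilon F(\gamma)\ge\varepsilon F(\gamma).$$

If $F>0$ on the compact set $\operatorname{conv}G_\psi$, then $D$ has a positive lower bound on $\operatorname{conv}\Gamma$. The same bound holds on the closure, which gives *CD*-regularity. For $g\in\Gamma$, we have either $\omega=1$, or $\omega=0$ and $\gamma\in G_\psi$. Thus positivity of $F$ on $G_\psi$ gives *BD*-regularity. □

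Regularity is only a sufficient condition for convergence. For the matrices just constructed, however, its failure is visible in the Newton method itself.

**Proposition 3.2** *Let $M$ be constructed as in Theorem 3.1. There is $v\in\mathbb R^s$ such that the NCP with*

$$\Phi(z,\zeta)=(Mz+\zeta^2v,\ \zeta)$$

*has the following properties for every admissible $\psi$. The mapping $\Psi_\psi$ is BD-regular (CD-regular) at $0$ if and only if $(M,\psi)$ is. If BD-regularity fails, every neighborhood of $0$ contains a differentiability point of $\Psi_\psi$ from which no Newton iterate lies in the unit ball.*

*Proof* Choose $v$ so that $y_0$ is replaced by $y_0+\zeta^2$ on the right-hand side of (3.4), with the other equations unchanged. The attainable factor and probe pairs are the same as before, and $\zeta$ is one more parameter. The first assertion follows from (3.7).

If *BD*-regularity fails, there are $z^n\in Z$ whose vectors $g^n\in\Gamma$ satisfy $D(g^n)\to0$. Fix a small $\zeta\ne0$. Scale $z^n$ so that $\|z^n\|<\zeta^2$, and subtract $\zeta^2$ from its component $y_0$. Together with $\zeta$, this gives a differentiability point of the new residual, with the same gradients at all factor and probe pairs.

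By the first relation in (2.1), the Newton equations at this point require each linearized pair to be orthogonal to the corresponding gradient. So all parameters vanish at the next iterate, and the linearization of $y_0+\zeta^2$ takes the value $-\zeta^2$ there. The elimination in Step 2 gives

$$D(g^n)u^+=-\zeta^2,$$

where $u^+$ is the linearized value of $u$. If the next iterates lay in the unit ball, $u^+$ would be bounded independently of $n$. This is impossible for large $n$. □

When *BD*-regularity holds, the semismooth Newton method with matrices from the $B$-differential converges superlinearly from every point near the solution [14].

### 3.3 Absence of further relations

**Theorem 3.2** *Let $\chi_1,\dots,\chi_N$ be distinct normalized admissible functions. Assign to each of them one of the three states*

1. *CD-regular;*
2. *BD-regular but not CD-regular;*
3. *not BD-regular.*

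*Then there is a matrix $M$ such that every pair $(M,\chi_n)$ is in the assigned state.*

*Proof* For a block diagonal matrix, both generalized differentials are the Cartesian products of those of the blocks. Also, $M=1$ puts all functions in state 1. It therefore suffices to put one function $\psi=\chi_n$ in state 2 or 3, while keeping all the others in state 1.

The set $\mathcal A=\{\chi_1,\dots,\chi_N\}$ is uniform by Lemma 2.1. By Lemma 2.3, there are points $r_1,\dots,r_k$ off the zero set, at which all these functions are differentiable, such that their $N$ vectors of slopes are distinct. Let $\theta$ be the vector of slopes of $\psi$.

For state 3, apply Theorem 3.1 to the pointwise test at $r_1,\dots,r_k$ with

$$f_1(t)=\sum_{i=1}^k(t_i-\theta_i)^2.$$

The value of $F$ is zero for $\psi$ and positive for all the other functions.

For state 2, take $\alpha_0,\beta_0$ associated with $\psi$, and set $\theta_*=\alpha_0/(\alpha_0+2\beta_0)<1$. Choose $c>0$ so small that $t(\psi'(a,b))\ge(1+\theta_*)/2$ at all differentiability points with $0<a<cb$. Enlarge the pointwise test by three points $\xi_{k+i}=(a_i,b_i)$, $i=1,2,3$. They range over the open positive quadrant, subject only to

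$$\sum_{i=1}^3(a_i-cb_i)<0.$$

Take

$$f(t)=f_1(t_1,\dots,t_k)+\sum_{i=1}^3(t_{k+i}-\theta_*)^2.$$

For each function other than $\psi$, the first term is a positive constant on the relevant convex hull. These functions are thus in state 1.

For $\psi$, one of the last three slopes is always at least $(1+\theta_*)/2$, so $F>0$ on $G_\psi$. However, we may place any one of the three points near $(0,3/c)$ and the other two near $(1,0)$. Hence $G_\psi$ contains three elements in which one of the last three gradients is $(\alpha_0,0)$ and the other two are $(0,\beta_0)$. At their mean, all three slopes equal $\theta_*$, and $F=0$. By Theorem 3.1, $\psi$ is in state 2. □

The same construction separates infinite families. For smooth symmetric functions, the separation survives perturbations of the problem.

**Theorem 3.3** *Let $\mathcal A$ and $\mathcal B$ be disjoint nonempty compact sets of normalized admissible functions, with $\mathcal A$ uniform. There is a matrix $M$ with nonzero principal minors such that $(M,\psi)$ is*

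- *CD-regular for every $\psi\in\mathcal A$;*
- *not CD-regular for any $\psi\in\mathcal B$;*
- *not BD-regular for any smooth $\psi\in\mathcal B$.*

*If all functions in $\mathcal A\cup\mathcal B$ are smooth and symmetric, then $M$ can be chosen so that these three conclusions hold at $\bar z=0$ for every continuously differentiable $\Phi$ with $\Phi(0)=0$ and $\Phi'(0)$ sufficiently close to $M$.*

*Proof* Apply Lemma 2.3 and the compactness of $\mathcal A\times\mathcal B$. We obtain points $r_i$, sectors $S_i\ni r_i$ that are one-signed for $\mathcal A$, and disjoint closed intervals $I_i,I_i'$, $i=1,\dots,k$, with the following property. For each $(\psi,\chi)\in\mathcal A\times\mathcal B$ there is $i$ such that, on $S_i$, all slopes of $\psi$ lie in $I_i$ and all slopes of $\chi$ lie in $I_i'$.

Let $X=S_1\times\dots\times S_k$, and let $\xi_i$ be the projections. The slope vectors arising from $\operatorname{conv}G_\psi$ with $\psi\in\mathcal A$ are at a positive distance from those arising with $\psi\in\mathcal B$. By the Weierstrass theorem, some polynomial $f$ is at least $1$ on the former and at most $-1$ on the latter. Changing $c_0$ by less than $1$, we can also ensure that $\tilde f$ is nonzero whenever all its slopes are $0$ or $1$. Theorem 3.1 now gives the three conclusions.

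The principal minors of $M$ are the numbers $\det J(g)$ with all $g_i\in\{(1,0),(0,1)\}$. For such $g$ there are two cases. If all $\tau_j$ vanish, then $D(g)=\varepsilon\tilde f(g)\ne0$. Otherwise some $\tau_j=1/\sigma_j\ge\kappa_1$, and $D(g)>0$ by (3.6). Thus all principal minors are nonzero.

Suppose now that all the functions are smooth and symmetric. Keep $f$, but use the pointwise test at $r_1,\dots,r_k$ and only the standard probe, with $\kappa=1/2$. The preceding conclusions remain valid.

*Persistence for $\mathcal A$.* Let $\hat\Gamma(\psi,M)$ consist of all $g$ such that, for some unit vector $z$, we have $g_i\in\partial\psi(z_i,(Mz)_i)$ for all $i$. This compact set is outer semicontinuous in $(\psi,M)$. By the chain rule and homogeneity, if $\Phi(0)=0$ and $\Phi'(0)=\tilde M$, then every element of $\partial\Psi_\psi(0)$ has the form

$$\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)\tilde M,\qquad g\in\operatorname{conv}\hat\Gamma(\psi,\tilde M).$$

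Since $\mathcal A$ is compact, it suffices to prove that $D>0$ on $\operatorname{conv}\hat\Gamma(\psi,M)$ for each $\psi\in\mathcal A$.

This time, call $z\ne0$ bad if some $q_j\ne0$ satisfies $h_j(q_j)\le0$. Then $\langle g_j,e_j\rangle\ge1/2$, by Lemma 2.1(a) and the continuity of $\psi'$.

If $z$ is not bad, (3.2) gives $\delta\ell_j(x,p)\ge|u|$ for all $j\ge1$, so that $(x,p)\in\operatorname{cl}Y$. Were $x=0$, the closed version of (2.4) would give $p=0$. Then $u=0$, all $q_j=0$, and finally $z=0$. Hence $x>0$, and all factor pairs are nonzero. The inequalities of Lemma 2.2(b) extend to these points by continuity. Step 5 of the proof of Theorem 3.1 now applies without change and gives $D>0$.

*Persistence for $\mathcal B$.* Fix $\chi\in\mathcal B$. Take $x=1$ and $(x,p)\in Y$, with the factor pairs so close to the points $r_{i(m,l)}$ that $\tilde f<0$. Since $f$ is nonconstant, we may perturb $p$ so that (3.3) and (3.4), with $u=0$ and all $\langle e_j',q_j\rangle=0$, give nonzero values to all parameters $y$.

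For small $u>0$, define $q_j$, $j\ge1$, by (3.8), and let

$$q_0=(u+b,b),\qquad 0\le b\le\sqrt u.$$

All $s$ pairs are nonzero along the resulting segment. At $b=0$ we have $D=\varepsilon\tilde f<0$. At $b=\sqrt u$ the number $\tau_0$ is close to $1/2$, so $D>0$ by (3.6) and $\kappa_1\le1/2$. By (3.7), $\det J$ changes sign along the segment.

The nonvanishing of the pairs and the change of sign persist for nearby $\tilde\chi\in\mathcal B$ and nearby $\tilde M$. If $\Phi'(0)=\tilde M$, the resulting matrices are the limits of $\Psi_{\tilde\chi}'(\theta z)$ as $\theta\downarrow0$, with $z$ on the segment. They form a continuous path in $\partial_B\Psi_{\tilde\chi}(0)$, and so one of them is singular. Compactness of $\mathcal B$ completes the proof. □

The uniformity assumption cannot be dropped. If $\mathcal A$ contains infinitely many weighted natural residuals, then *CD*-regularity throughout $\mathcal A$ forces $M$ to be a $P$-matrix, by Proposition 3.1. All admissible functions are then *CD*-regular, by (3.1).

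Within the family (1.2), the set of singular parameters can even be prescribed exactly.

*Example 3.1* The normalized functions $\psi_\lambda$, $\lambda\in[0,3]$, form a uniform set by Lemma 2.1(a). At $r=(-1,0)$, the gradient of (1.2) is $(2,\lambda/2)$, with slope $4/(4+\lambda)$.

Let $T\subset[0,3]$ be a finite union of disjoint closed intervals, possibly single points. Let $[\theta_i,\theta_i']$ be their images under $\lambda\mapsto4/(4+\lambda)$. Apply Theorem 3.1 to the pointwise test at $r$ with

$$f(t)=\prod_i(t-\theta_i)(t-\theta_i').$$

The resulting pair $(M,\psi_\lambda)$ is *CD*-regular for every $\lambda\in[0,3]\setminus T$, and is not *BD*-regular for any $\lambda\in T$. (If $0\in T$, then $f(1)=0$, which covers the nonsmooth function $\psi_0$.) For $T=\{2\}$, the Fischer–Burmeister function is the only member of this family for which regularity fails.

## 4 Complexity of the regularity conditions

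In this section $\psi$ is fixed, and the input is a rational matrix $M$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences about polynomial equations and inequalities over $\mathbb R$ with integer coefficients. The class $\forall\mathbb R$ consists of their complements. It is known that $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$; see [19]. Below, "semialgebraic" means definable by polynomials with rational coefficients.

**Theorem 4.1** *Let $\psi$ be admissible and semialgebraic. If it is a weighted natural residual, assume that its weight $c$ is rational.*

(a) *Deciding CD-regularity of $(M,\psi)$ is $\forall\mathbb R$-complete.*

(b) *If $\psi$ is not piecewise linear, deciding BD-regularity of $(M,\psi)$ is $\forall\mathbb R$-complete.*

(c) *If $\psi$ is piecewise linear with rational coefficients, deciding BD-regularity of $(M,\psi)$ is in* coNP.

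*Proof* *Hardness.* Deciding whether rational polynomials $P_1,\dots,P_n$ of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [18]. Add a slack variable to obtain $v\in\mathbb R^k$, and set

$$f_0(v)=\sum_iP_i(v)^2+(\|v\|^2-1)^2.$$

This nonnegative quartic has a real zero exactly when the given system is solvable in the ball. All its zeros lie in $[-1,1]^k$.

We now fix a rational one-signed sector $S$ and a rational interval $[\theta-\rho,\theta+\rho]$ with $\rho>0$, both depending only on $\psi$.

For (a), take the positive quadrant and the interval $[0,1]$. Every number in it is the slope of a convex combination of $(\alpha_0,0)$ and $(0,\beta_0)$, which are limits of gradients on $S$.

For (b), note that $\psi$ is continuously differentiable outside finitely many rays, among which we include the nonnegative half-axes. Since $\psi$ is not piecewise linear, there is a point off these rays near which $\psi$ is not linear. Let $S$ be a thin rational one-signed sector around it, avoiding the rays. The slope is continuous on $S$. It is not constant there, since otherwise the argument of Lemma 2.3 would make $\psi$ proportional to a linear function on $S$. Choose the interval inside its range.

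Apply Theorem 3.1 with $\mathcal A=\{\psi\}$, $X=S^k$, the projections $\xi_i$, and

$$f(t)=f_0\big((t_1-\theta)/\rho,\dots,(t_k-\theta)/\rho\big).$$

If $f_0$ has no zero, then $F>0$ everywhere, and $(M,\psi)$ is *CD*-regular. Suppose that $f_0$ has a zero. Since $G_\psi$ is a Cartesian product, $F$ has a zero in $\operatorname{conv}G_\psi$ in case (a), and in $G_\psi$ in case (b). The respective regularity condition then fails.

By the proof of Lemma 2.1, the probe can be taken rational, and so can $\kappa$ and $K$. These data are fixed. The number of pairs is linear in $k$ and in the number of monomials of $f$. The numbers $\delta$ and $\varepsilon$ can be taken rational and of polynomial size. Hence $U$, $V$ and $M=-V^{-1}U$ are computable in polynomial time.

*Membership in $\forall\mathbb R$.* For an arbitrary $M$, let $Z$ consist of those $z$ that satisfy the following for every $i$: $z_i\ne0$, and $\psi$ is differentiable at $(z_i,(Mz)_i)$ unless the $i$-th row of $M$ has no nonzero off-diagonal entry. This is a dense set of differentiability points of $\Psi_\psi$.

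The graph of $\partial\psi$ and the set of differentiability points of $\psi$ are fixed semialgebraic sets. So the set $\Gamma$ in (2.2) has an existential description of polynomial size and bounded degree. By Carathéodory's theorem, the same is true of $\operatorname{conv}\Gamma$.

Let $\mu$ be the infimum of $\|J(g)v\|^2$ over $\|v\|=1$ and $g\in\Gamma$ in the *BD* case, or $g\in\operatorname{conv}\Gamma$ in the *CD* case. Regularity fails exactly when $\mu=0$. The infimum need not be attained, and we deal with this by a standard device (cf. [20]).

The interval $(\mu,+\infty)$ has an existential description of polynomial size and bounded degree. Quantifier elimination [1, Theorem 14.16] describes it by univariate integer polynomials whose degrees and coefficient bit lengths are at most singly exponential in the input size. The endpoint $\mu$ is a root of a nonzero one of them. By Cauchy's root bound, either $\mu=0$ or $\mu>2^{-2^N}$, where $N$ is a fixed polynomial in the input size.

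Thus $\mu=0$ is equivalent to $\mu<\mu_N$, where $\mu_0=1/2$ and $\mu_{i+1}=\mu_i^2$. This is an existential sentence of polynomial size, which proves (a) and (b).

*Proof of* (c). Choose one linear piece for each component of $\Psi_\psi$. The matrix formed by these pieces belongs to $\partial_B\Psi_\psi(0)$ exactly when, at some point, each chosen piece is strictly smaller than all the different pieces of its component. This is a linear programming question. Such a choice with zero determinant therefore certifies the failure of *BD*-regularity in polynomial time. □

Table 1 collects the outcome for the ten conditions compared in [11]. There $\Delta_{NR}$ and $\Delta_{FB}$ denote the row-by-row outer estimates of the two $B$-differentials. Failure of semistability is certified by a complementarity pattern admitting a nonzero solution. Failure of $b$-regularity or of strong regularity is certified by a principal minor.

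**Table 1** Complexity of regularity at $\bar z=0$ for $\Phi(z)=Mz$ with rational $M$

| Property | Complexity |
|---|---|
| Semistability | in coNP |
| *BD*-regularity of $\Psi_{NR}$ | in coNP |
| Nonsingularity of $\Delta_{NR}$ ($b$-regularity) | in coNP |
| Strong regularity; nonsingularity of $\Delta_{FB}$, of $\operatorname{conv}\Delta_{NR}$, or of $\operatorname{conv}\Delta_{FB}$ | coNP-complete [5, 11] |
| *CD*-regularity of $\Psi_{NR}$ | $\forall\mathbb R$-complete |
| *BD*-regularity of $\Psi_{FB}$ | $\forall\mathbb R$-complete |
| *CD*-regularity of $\Psi_{FB}$ | $\forall\mathbb R$-complete |

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
2. Buss, J.F., Frandsen, G.S., Shallit, J.O.: The computational complexity of some problems of linear algebra. J. Comput. Syst. Sci. **58**, 572–596 (1999)
3. Chen, J.-S., Pan, S.: A family of NCP functions and a descent method for the nonlinear complementarity problem. Comput. Optim. Appl. **40**, 389–404 (2008)
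4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
6. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: A class of active-set Newton methods for mixed complementarity problems. SIAM J. Optim. **15**, 409–429 (2004)
7. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: Mixed complementary problems: regularity, estimates of the distance to the solution, and Newton's methods. Comput. Math. Math. Phys. **44**, 45–61 (2004)
8. De Luca, T., Facchinei, F., Kanzow, C.: A theoretical and numerical comparison of some semismooth algorithms for complementarity problems. Comput. Optim. Appl. **16**, 173–205 (2000)
9. Dussault, J.-P., Gilbert, J.Ch., Plaquevent-Jourdain, B.: On the B-differential of the componentwise minimum of two affine vector functions. Math. Program. Comput. **17**, 1–52 (2025)
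10. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
11. Izmailov, A.F., Kurennoy, A.S.: On regularity conditions for complementarity problems. Comput. Optim. Appl. **57**, 667–684 (2014)
12. Kanzow, C., Kleinmichel, H.: A new class of semismooth Newton-type methods for nonlinear complementarity problems. Comput. Optim. Appl. **11**, 227–251 (1998)
13. Poljak, S., Rohn, J.: Checking robust nonsingularity is NP-hard. Math. Control Signals Syst. **6**, 1–9 (1993)
14. Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. **18**, 227–244 (1993)
15. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
16. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
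18. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
19. Schaefer, M., Cardinal, J., Miltzow, T.: The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006 (2024)
20. Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. **60**, 172–193 (2017)
21. Valiant, L.G.: Completeness classes in algebra. In: Proceedings of the 11th ACM Symposium on Theory of Computing, pp. 249–261 (1979)
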